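# Currents in Stationary Jackson Networks: Exact One-Sided Deviations and an Embedded Spin Glass

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the long-time statistics of link currents in a stable open Jackson network with finitely many servers per station, started from its steady state. For one-sided deviations we solve the problem on every graph. Joint lower tails of the currents never depend on the service rates. Joint upper tails are given by an explicit convex program, which covers all congested regimes and has only continuous transitions. When some currents are raised while others are lowered, the problem becomes as rich as an Ising spin glass. For every Ising energy we construct a two-layer network of $M/M/1$ queues whose arrival and departure statistics reproduce that energy to any prescribed accuracy, with time as the inverse temperature. The generating function and the Cramér function of a single signed boundary current are therefore NP-hard to compute. It is also NP-hard to decide whether the usual coherent-state formula holds, even when the standard spectral conditions for it are satisfied. Along one straight line of counting parameters, a network with $O(N^2)$ stations can undergo $2^N-1$ first-order transitions.

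## I. INTRODUCTION

### A. Solvable steady states and their currents

An open Jackson network is a zero-range process on a directed graph, coupled to an external reservoir. Its steady state is a product measure, whether or not detailed balance holds [1,2]. It is natural to hope that the statistics of its currents are solvable too.

Chernyak, Chertkov, Goldberg and Turitsyn [3] pursued this hope with operator methods. They found a product-form ("coherent") eigenvector of the tilted generator. It predicts that moderate current deviations do not depend on the number of servers, and that a station becomes congested, through a continuous transition, once the deviation is large enough. They checked this picture for one station with feedback. For general graphs they proposed a heuristic reduction rule and conjectured that stations become congested one after another. They also asked for rigorous proofs, and for the algorithmic complexity of locating the resulting phases. We take up these questions here.

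### B. Large deviations, condensation, and the initial state

Harris, Rákos and Schütz [4] computed the ground-state eigenvalue for zero-range chains and identified "instantaneous condensates" at large currents. They, and Rákos and Harris, solved the one-site problem [5,6]. That solution depends on the initial distribution and has both continuous and first-order transitions. It supports the rule, stated in [5], that the ground state governs the currents when its overlaps with the initial and final states are finite. On general graphs, Gabrielli and Harris [7] found the joint rate function of the currents for service rates that grow at least linearly, which excludes condensation.

In queuing theory, sample-path large deviation principles for Jackson networks are well established [8–10]. The associated variational problem has been solved for the build-up of long queues from an empty network [11,12]; see [13] for recent work on generalized networks. We borrow two things from this literature: the exponential change of measure, and the local costs of arrivals, routing and service [10,12]. The new difficulty in the steady state is that the trajectory can choose both of its endpoints.

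Gamarnik [14] proved that large deviation rates are not computable for general constrained random walks. We know of no earlier hardness result for the current statistics of product-form networks.

### C. Main results

Throughout, the network is stable, has finitely many exponential servers at each station, and starts from its steady state. A counting parameter $q_e>0$ is attached to each link. Values $q_e>1$ favor large currents and values $q_e<1$ favor small ones.

- **Small currents (Theorem 1).** If all $q_e\le1$, the coherent-state formula is exact on every graph.
- **Large currents (Theorem 2).** If all $q_e\ge1$, the scaled cumulant generating function is the value of an explicit convex program. So is every joint upper-tail exponent. The transitions are continuous, as predicted in [3].
- **Signed currents (Theorem 3).** With parameters on both sides of 1, the dynamical phases can be the configurations of an arbitrary Ising model. Only arrivals and departures need to be observed, and no job visits more than two stations.
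- **Consequences (Corollaries 4 and 5).** In the signed case, recognizing the uncongested phase is NP-hard, the finite-overlap rule can fail, and the number of transitions along a line can be exponential in the number of spins.

### D. Outline

Section II introduces the model and proves general upper and lower bounds. Section III treats one-sided deviations. Section IV constructs and solves the spin-glass networks. Section V lists open problems.

## II. THE TILTED NETWORK

### A. Model and notation

The stations are $1,\dots,d$, the label $0$ denotes the outside, and $\mathcal G_1$ is the set of directed links. Self-loops are allowed. Jobs arrive at station $i$ at Poisson rate $\lambda_i\ge0$. Station $i$ has $m_i<\infty$ servers and total capacity $\mu_i$, so with $n_i$ jobs present it serves at rate $r_i(n_i)=\mu_i\min(n_i,m_i)/m_i$. A served job moves to $k\ge0$ with probability $p_{ik}$. The links are the pairs $(0,i)$ with $\lambda_i>0$ and $(i,k)$ with $p_{ik}>0$. Every station can be reached from $0$ and can reach $0$.

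The mean throughputs solve $\nu_k=\lambda_k+\sum_{i\ge1}\nu_ip_{ik}$. We assume $\rho_i=\nu_i/\mu_i<1$ for all $i$. The steady state is then [1,2]

$$
\pi(n)\propto\prod_i\frac{\nu_i^{n_i}}{r_i(1)\cdots r_i(n_i)}\asymp\prod_i\rho_i^{n_i},\tag{1}
$$

where $\asymp$ means that the ratio stays between positive constants. The symbols $\mathbb P,\mathbb E$ refer to the initial law $\pi$, and $\mathbb E_n$ to the initial state $n$.

Let $J_e(t)$ count the jumps along link $e$ during $[0,t]$. Write $q^J=\prod_eq_e^{J_e}$ and $z^n=\prod_iz_i^{n_i}$. Vector inequalities are componentwise. We study

$$
\Lambda(q)=\limsup_{t\to\infty}\frac1t\ln\mathbb E\,q^{J(t)} .
$$

This is $-\Delta(q)$ in the notation of [3]. In each of our theorems the limit exists.

For vectors $z,x$ indexed by the stations, set $z_0=1$ and define

$$
(P_qz)_i=\sum_{k\ge0}p_{ik}q_{ik}z_k,\qquad (P_q^*x)_k=\lambda_kq_{0k}+\sum_{i\ge1}x_ip_{ik}q_{ik}.
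$$

For $z>0$, the *tilted network* is obtained by multiplying the rate of each link $(i,k)$ by $q_{ik}z_k/z_i$. This changes the total jump rate in state $n$ by

$$
W(n,z)=\sum_i\lambda_i(q_{0i}z_i-1)+\sum_ir_i(n_i)\Big(\frac{(P_qz)_i}{z_i}-1\Big).\tag{2}
$$

The likelihood-ratio formula for jump processes gives, for any event $\mathcal B$ determined by time $t$,

$$
\mathbb E_n\big[q^{J(t)};\mathcal B\big]=\tilde{\mathbb E}_n\Big[z^{\,n(0)-n(t)}\exp\int_0^tW(n(s),z)\,ds\,;\mathcal B\Big].\tag{3}
$$

### B. The coherent state

Let $\bar h$ and $h$ be the minimal solutions in $[0,\infty]^d$ of $\bar h=P_q\bar h$ and $h=P_q^*h$. Thus $\bar h_i$ is the mean product of the $q_e$ along the route of a job starting at $i$. Up to the normalization of $h$, these are the left and right coherent states of [3]. Their eigenvalue is

$$
\Lambda_0(q)=\sum_i\lambda_i(q_{0i}\bar h_i-1).
$$

It does not involve $\mu_i$ or $m_i$.

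Put $T=(p_{ik}q_{ik})_{i,k\ge1}$. If $z>0$ satisfies $z_i=(P_qz)_i$ on a set $\mathcal U$, then $T$ restricted to $\mathcal U$ is conjugate to a routing matrix under which every job eventually leaves $\mathcal U$. Its spectral radius is therefore less than 1. In particular, if $\Lambda_0<\infty$, then $\bar h$ is finite and $T$ has spectral radius less than 1.

In that case the tilt $z=\bar h$ produces a Jackson network with the original capacities and with throughputs $h_i\bar h_i$. Its mean link currents are

$$
f_{0k}=\lambda_kq_{0k}\bar h_k,\qquad f_{ik}=h_ip_{ik}q_{ik}\bar h_k .\tag{4}
$$

Differentiating the sum over routes that defines $\Lambda_0$ shows that $f_e=\partial\Lambda_0/\partial\ln q_e$.

The *spectral conditions* are

$$
h_i\bar h_i<\mu_i,\qquad h_i<\mu_i,\qquad \nu_i\bar h_i<\mu_i\qquad\text{for all } i.\tag{5}
$$

The first is the criterion for the uncongested regime in [3]. The other two are the finite-overlap conditions of [5] for the final and initial states.

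**Lemma 1.** *If the first two conditions in (5) hold, then $\mathbb E_nq^{J(t)}\asymp e^{t\Lambda_0}$ as $t\to\infty$, for each fixed $n$.*

*Proof.* Take $z=\bar h$ in (3), so that $W\equiv\Lambda_0$. The tilted network is stable, with steady state $\tilde\pi(n')\asymp\prod_i(h_i\bar h_i/\mu_i)^{n'_i}$. By stationarity, $\tilde{\mathbb P}_n(n(t)=n')\le\tilde\pi(n')/\tilde\pi(n)$. Since $h_i<\mu_i$, the expectation $\tilde{\mathbb E}_n\bar h^{-n(t)}$ stays bounded. It is at least $\tilde{\mathbb P}_n(n(t)=0)$, which tends to $\tilde\pi(0)>0$. ∎

### C. An upper bound from a switching tilt

The value of $z_i$ can be changed for free when station $i$ is empty. The next lemma allows the moment of the change to depend on the whole trajectory, including its future.

**Lemma 2.** *Fix $q>0$, a finite set $\mathcal Z\subset(0,\infty)$, and a number $H$. Suppose that to each trajectory in an event $\mathcal A_t$ one can assign values $z_i^\pm\in\mathcal Z$ and times $\tau_i\in[0,t]$ with the following properties. Here $z_i(s)=z_i^-$ for $s<\tau_i$, and $z_i(s)=z_i^+$ afterwards.*

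1. *For each $i$, either $z_i^-=z_i^+$, or $\tau_i$ lies in the closure of $\{s\le t:n_i(s)=0\}$.*
2. *For each $i$, $z_i^-\le1/\rho_i$ and $z_i^+\ge1$.*
3. *$W(n(s),z(s))\le H$ for almost every $s\in[0,t]$.*

*Then $\limsup t^{-1}\ln\mathbb E[q^{J(t)};\mathcal A_t]\le H$.*

*Proof.* Replacing every $z_i^\pm$ by its $(1-\epsilon)$-th power preserves properties 1 and 2 and changes $H$ by $O(\epsilon)$. We may therefore assume $z_i^-<1/\rho_i$, so that $\mathbb E(z^-)^{n(0)}<\infty$ by (1).

Almost surely the empty periods of a station have positive length. Move each switching time slightly, into the interior of an empty period and away from all jump times. We can do this while keeping $\int_0^tW\,ds\le Ht+1$. Since $n_i=0$ when $z_i$ switches, telescoping gives

$$
q^{J(t)}=(z^-)^{n(0)}(z^+)^{-n(t)}\prod_{\text{jumps }i\to k\text{ at time }s}\frac{q_{ik}z_k(s)}{z_i(s)} .
$$

Sort the trajectories into $O(t^d)$ classes according to $z^\pm$ and the integer parts of the switching times. For each class define deterministic weights $\chi_{ik}(s)$ as follows. Outside the unit intervals containing the switching times, $\chi_{ik}(s)=q_{ik}z_k(s)/z_i(s)$. Inside these intervals, $\chi_{ik}(s)$ is the largest value that this ratio can take.

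Let $\omega_e(n)$ be the rate of link $e$ in state $n$. The likelihood ratio

$$
\mathcal M=\prod_{\text{jumps}}\chi_e(s)\;\exp\Big(-\int_0^t\sum_e\omega_e(n(s))\,(\chi_e(s)-1)\,ds\Big)
$$

has mean 1 given $n(0)$. The rates are bounded and there are at most $d$ exceptional unit intervals. Hence every trajectory in the class satisfies

$$
q^{J(t)}\le(z^-)^{n(0)}e^{Ht+C}\mathcal M,
$$

with $C$ independent of $t$. Sum over the classes and take expectations. ∎

### D. A lower bound from a steady scenario

For a flow $f$ on the links, write $f_i^{\rm out}=\sum_kf_{ik}$ and $f_i^{\rm in}=\sum_kf_{ki}$. Let $z>0$ and $f>0$, and let $A$ be a set of stations. We call $(A,z,f)$ a *scenario* if

$$
f_{0i}=\lambda_iq_{0i}z_i,\qquad f_{ik}=f_i^{\rm out}\,\frac{p_{ik}q_{ik}z_k}{(P_qz)_i},\tag{6}
$$

$$
f_i^{\rm out}>f_i^{\rm in}\ \Rightarrow\ z_i=1/\rho_i,\qquad f_i^{\rm out}<f_i^{\rm in}\ \Rightarrow\ z_i=1,\tag{7}
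$$

and the following two conditions hold:

- for $i\in A$, we have $f_i^{\rm out}=\mu_i(P_qz)_i/z_i$;
- for $i\notin A$, we have $z_i=(P_qz)_i$ and $f_i^{\rm out}=f_i^{\rm in}<\mu_i$.

Its *rate* $H$ is the value of (2) when all servers in $A$ are busy. By (7), a station in $A$ may drain a large initial queue, build up a large final queue, or balance its inflow and outflow.

**Lemma 3.** *Let $(A,z,f)$ be a scenario and $\delta>0$. Let $\mathcal B_t$ be the event that $|J(t)/t-f|_\infty\le\delta$, all servers in $A$ are busy throughout $[0,t]$, and the other stations are initially empty. Then*

$$
\liminf\frac1t\ln\mathbb E[q^{J(t)};\mathcal B_t]\ge H,\qquad \liminf\frac1t\ln\mathbb P(\mathcal B_t)\ge H-f\cdot\ln q .
$$

*Proof.* Fix $\eta>0$. Start with $n_i(0)=\lceil t(f_i^{\rm out}-f_i^{\rm in})^++\eta t\rceil$ for $i\in A$, and with the other stations empty.

In the tilted network, the stations of $A$ emit independent Poisson streams at rates $f_{ik}$ for as long as their servers are all busy. During this time the other stations form a stable Jackson network with throughputs $f_i^{\rm out}$. By the law of large numbers, with probability tending to 1,

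$$
J(s)=sf+o(t),\qquad n(s)=n(0)+s(f^{\rm in}-f^{\rm out})+o(t),
$$

uniformly for $s\le t$. In particular, the queues in $A$ stay above $\eta t/2$.

On this event $W\equiv H$. Moreover, (1) and (7) give $\pi(n(0))\,z^{n(0)-n(t)}\ge e^{-O(\eta)t-o(t)}$. The first claim follows from (3) on letting $\eta\to0$. For the second, apply the first with a smaller $\delta'$ and let $\delta'\to0$. ∎

## III. ONE-SIDED DEVIATIONS OF THE CURRENTS

### A. Small currents: the uncongested regime

**Theorem 1.** *If $0<q\le1$, then $\mathbb Eq^{J(t)}\asymp e^{t\Lambda_0(q)}$. For every $j>0$,*

$$
\lim_{t\to\infty}-\frac1t\ln\mathbb P\big(J(t)\le tj\big)=\max_{0<q\le1}\big[j\cdot\ln q-\Lambda_0(q)\big].\tag{8}
$$

*Proof.* We use the standard monotone coupling. Give station $i$ a Poisson clock of rate $\mu_i$, with marks uniform on $\{1,\dots,m_i\}$. A ring completes a service if its mark is at most $n_i$. The $l$-th job served at $i$ follows the $l$-th entry of an i.i.d. routing list.

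Run two copies with the same arrivals, clocks and lists, the first from $n$ and the second from $0$. Suppose the first copy has served at least as many jobs at every station, and equally many at $i$. Then its queue at $i$ is at least as long, so the second copy cannot overtake it there. Hence all currents are at least as large in the first copy, and

$$
\pi(0)\,\mathbb E_0q^{J(t)}\le\mathbb Eq^{J(t)}\le\mathbb E_0q^{J(t)} .
$$

For $q\le1$ we have $h\le\nu$ and $\bar h\le1$. Lemma 1 now gives the first claim, and Chernoff's bound gives the upper bound on the probability in (8).

Let $I_-(j)$ denote the right side of (8). The maximum is attained because $j>0$ and $\Lambda_0\ge-\sum_i\lambda_i$. At a maximizer, the flow (4) satisfies $f\le j$, with equality on the links where $q_e<1$. Lemma 3 for the scenario $(\emptyset,\bar h,f)$ gives

$$
\liminf t^{-1}\ln\mathbb P\big(J(t)\le t(j+\delta\mathbf 1)\big)\ge-I_-(j).
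$$

Replace $j$ by $j-\delta\mathbf 1$ and let $\delta\to0$. The function $I_-$ is finite and convex on the open orthant, hence continuous. ∎

### B. Large currents: the congested regimes

Let $\phi(x,y)=x\ln(x/y)-x+y$. For $f\ge0$ define

$$
\begin{aligned}
S(f)={}&\sum_{(0,i)\in\mathcal G_1}\phi(f_{0i},\lambda_i)+\sum_{(i,k)\in\mathcal G_1,\ i\ne0}f_{ik}\ln\frac{f_{ik}}{p_{ik}f_i^{\rm out}}\\
&+\sum_i\phi\big(\max(f_i^{\rm out},\mu_i),\mu_i\big)+\sum_i(f_i^{\rm out}-f_i^{\rm in})^+\ln\frac1{\rho_i}.
\end{aligned}\tag{9}
$$

The four terms are the costs of arrivals, routing, service above capacity, and the initial queues. The function $S$ is nonnegative, continuous, convex and superlinear. Define also

$$
G(q,z)=\sum_i\lambda_i(q_{0i}z_i-1)+\sum_i\mu_i\Big(\frac{(P_qz)_i}{z_i}-1\Big)^+ .\tag{10}
$$

At $q=1$ this is the Hamiltonian of the empty face in [12]. The steady state enters through the range $1\le z_i\le1/\rho_i$ below.

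**Theorem 2.**

*(a) If $q\ge1$, then*

$$
\lim_{t\to\infty}\frac1t\ln\mathbb Eq^{J(t)}=\min_{1\le z_i\le1/\rho_i}G(q,z)=\max_{f\ge0}\big[f\cdot\ln q-S(f)\big].\tag{11}
$$

*(b) For every $j\ge0$,*

$$
\lim_{t\to\infty}-\frac1t\ln\mathbb P\big(J(t)\ge tj\big)=\min_{f\ge j}S(f).
$$

*(c) For any set $F$ of links, $\Lambda$ is continuously differentiable in $(q_e)_{e\in F}$ on the region where $q_e>1$ on $F$ and $q_e=1$ off $F$.*

*(d) If $q>1$ on all links, then $\Lambda\le\Lambda_0$, with equality if and only if $h_i\bar h_i\le\mu_i$ for all $i$.*

Since $G$ is convex in $\ln z$, the ellipsoid method [15] computes (11) to accuracy $\epsilon$ in time polynomial in the input size and $\ln(1/\epsilon)$.

*Proof.* **Step 1: duality.** Let $S_1$ be the sum of the first three terms of (9), and put

$$
\mathcal L(f,z)=\sum_{(i,k)\in\mathcal G_1}f_{ik}\ln\frac{q_{ik}z_k}{z_i}-S_1(f).
$$

The coefficient of $\ln z_i$ is $f_i^{\rm in}-f_i^{\rm out}$. Minimizing over the box $1\le z_i\le1/\rho_i$ therefore gives $f\cdot\ln q-S(f)$, and the minimizers are characterized by (7).

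Maximizing over $f$ gives $G(q,z)$. Indeed, the arrival and routing terms are maximized by (6). With $a_i=(P_qz)_i/z_i$, what remains at station $i$ is

$$
\max_{y\ge0}\big[y\ln a_i-\phi(\max(y,\mu_i),\mu_i)\big]=\mu_i(a_i-1)^+ ,
$$

and the maximizers are

$$
f_i^{\rm out}=\mu_ia_i\ \ (a_i>1),\qquad f_i^{\rm out}\in[0,\mu_i]\ \ (a_i=1),\qquad f_i^{\rm out}=0\ \ (a_i<1).\tag{12}
$$

The function $\mathcal L$ is concave in $f$ and linear in $\ln z$, and the box is compact. The minimax theorem [16] gives the second equality in (11). A pair $(f,z)$ is optimal exactly when (6), (7) and (12) hold.

**Step 2: upper bounds.** Since $W(n,z)\le G(q,z)$, Lemma 2 with constant $z$ gives $\Lambda\le\min G$. Chernoff's bound and Lagrange duality then give

$$
\liminf-\frac1t\ln\mathbb P(J(t)\ge tj)\ge\sup_{\xi\ge0}\min_{f\ge0}\big[S(f)+\xi\cdot(j-f)\big]=\min_{f\ge j}S(f).
$$

**Step 3: the optimal flow.** Fix $q\ge1$ and an optimal $z$. Divide the stations into

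$$
\mathcal C=\{i:a_i>1\},\qquad\mathcal U=\{i:a_i\le1,\ z_i>1\},\qquad\mathcal D=\{i:a_i\le1,\ z_i=1\}.
$$

If $i\in\mathcal D$, then $(P_qz)_i\le1$ forces $q_{ik}=z_k=1$ on every link $(i,k)$. So no link leads from $\mathcal D$ to $\mathcal U$, and $\mathcal D$ is empty when $q>1$.

Let $f$ be any optimal flow and set $x_i=f_i^{\rm out}/(P_qz)_i$. By (6), $f_k^{\rm in}=z_k(P_q^*x)_k$. On $\mathcal C$ we have $x_i=\mu_i/z_i\ge\nu_i$. For $k\in\mathcal U$, (7) gives $f_k^{\rm out}\ge f_k^{\rm in}$, and hence $x_k\ge(P_q^*x)_k$. Subtracting the equation for $\nu$, we find

$$
x_k-\nu_k\ge\sum_{i\in\mathcal U}(x_i-\nu_i)p_{ik}\qquad(k\in\mathcal U).
$$

The routing matrix has spectral radius less than 1, so $x\ge\nu$ on $\mathcal U$ as well. By (12), it follows that $a_k=1$ and $f_k^{\rm out}\le\mu_k$ on $\mathcal U$.

Suppose $f_k^{\rm out}>f_k^{\rm in}$ for some $k\in\mathcal U$. Then $z_k=1/\rho_k$ and $x_k>(P_q^*x)_k\ge\nu_k$. This gives $f_k^{\rm out}=x_kz_k>\mu_k$, a contradiction. Therefore

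$$
x=P_q^*x\ \text{ on }\mathcal U,\qquad x_i=\mu_i/z_i\ \text{ on }\mathcal C .\tag{13}
$$

By Section II B, this linear system has a unique solution. Thus all optimal flows agree on the links that do not start in $\mathcal D$. These include every link with $q_e>1$.

**Step 4: lower bounds.** If $q>1$, Step 3 shows that the optimal pair is a scenario, with $A=\{i:f_i^{\rm out}\ge\mu_i\}$ and rate $G(q,z)=f\cdot\ln q-S(f)$. By Lemma 3, for every $\delta>0$,

$$
\liminf t^{-1}\ln\mathbb P(|J(t)/t-f|_\infty\le\delta)\ge-S(f).\tag{14}
$$

Given $j$ and $\eta>0$, let $f^\eta$ minimize $S(f)-\eta\sum_ef_e$ over $f\ge j+\eta\mathbf 1$. Introducing Lagrange multipliers $\xi\ge0$, we see that $f^\eta$ is the optimal flow for $q_e=e^{\eta+\xi_e}>1$. Hence (14), with $\delta=\eta$, gives

$$
\liminf t^{-1}\ln\mathbb P(J(t)\ge tj)\ge-S(f^\eta).
$$

As $\eta\to0$, superlinearity keeps $f^\eta$ bounded, and $S(f^\eta)\to\min_{f\ge j}S(f)$. This proves (b). Part (a) follows from $\mathbb Eq^{J(t)}\ge q^{tf}\,\mathbb P(J(t)\ge tf)$, valid for $q\ge1$.

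**Step 5: the transitions.** The subgradients of the right side of (11), as a function of $\ln q$, are the optimal flows. By Step 3 they agree on $F$. A convex function with a unique subgradient at each point of an open set is $C^1$ there. This proves (c).

Now let $q>1$. If $h_i\bar h_i\le\mu_i$ for all $i$, then $\bar h$ lies in the box, because $h\ge\nu$ and $\bar h\ge1$. Together with the flow (4) it satisfies (6), (7) and (12). Hence $\Lambda=\Lambda_0$.

For the rest of (d) we may assume $\Lambda_0<\infty$. We claim that $x_i<(P_q^*x)_i$ on $\mathcal C$. If $f_i^{\rm out}\le f_i^{\rm in}$, this follows from $a_i>1$. Otherwise $x_i=\nu_i$ by (7), and the claim follows from $q>1$ and $x\ge\nu$. Together with (13), the claim gives $x\le h$, with strict inequality on $\mathcal C$. Since $\bar h-z=(I-T)^{-1}(P_qz-z)$, we obtain

$$
\Lambda_0-\Lambda=\sum_{i\in\mathcal C}(h_i-x_i)\big((P_qz)_i-z_i\big)\ge0 .
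$$

Equality forces $\mathcal C=\emptyset$. In that case $z=\bar h$, $x=h$, and $h_i\bar h_i=f_i^{\rm out}\le\mu_i$. ∎

By (12), $\mathcal C$ is the set of stations that work above capacity in the optimal flow. We call them *congested*.

### C. One station with feedback, and a reentrant example

Consider one station with arrival rate $\lambda$, capacity $m\mu$, exit probability $p$, and a self-loop with counting parameter $q\ge1$. Then

$$
G=\lambda(z-1)+m\mu\big(p/z+(1-p)q-1\big)^+ .
$$

The minimizer is $z=\min(\bar h,\rho^{-1/2})$. Congestion sets in at $q_c=\big(1-\sqrt{p\lambda/(m\mu)}\big)/(1-p)$, and beyond this point

$$
\Lambda=m\mu(1-p)(q-1)-\big(\sqrt\lambda-\sqrt{pm\mu}\big)^2 .
$$

This proves the formulas proposed in [3] for this example.

In larger networks the congested set need not grow with $q$. Take the links $0\to1\to2\to0$ and $0\to2$, with $\lambda_1=\lambda_2=1$, $\mu_1=2$ and $\mu_2=100$. Let $q_{20}=\theta$, $q_{02}=\theta^2$ and $q_{01}=q_{12}=1$. Then

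$$
G=z_1+\theta^2z_2-2+2(z_2/z_1-1)^++100(\theta/z_2-1)^+
$$

on the box $[1,2]\times[1,50]$. At $\theta=3$ the minimizer is $(2,3)$ and $\mathcal C=\{1\}$. At $\theta=100$ it is $(1,1)$ and $\mathcal C=\{2\}$.

## IV. SIGNED CURRENTS: A NETWORK THAT SIMULATES A SPIN GLASS

### A. The construction

Write an arbitrary Ising energy, up to a constant and a sign, as

$$
Q(\sigma)=\sum_{u=1}^N\alpha_u\sigma_u+\sum_{u<v}g_{uv}\sigma_u\sigma_v,\qquad\sigma\in\{0,1\}^N .
$$

Set $g_{vu}=g_{uv}$ and $g_{uv}^\pm=\max(\pm g_{uv},0)$. Choose $L\ge1$ with $|\alpha_u|+\sum_{v\ne u}|g_{uv}|\le L$ for all $u$. Put $K=100L$, choose $M\ge100$, and define

$$
\beta_u=\alpha_u+\sum_{v>u}g_{uv}^+-15\sum_{v\ne u}g_{uv}^-,\qquad\text{so that }|\beta_u|\le15L .
$$

Each spin $u$ is represented by a *source* $a_u$ and a *sink* $b_u$. Each negative coupling $g_{uv}=-\gamma$ is represented by a *buffer* $c_{uv}$. Every station has one server.

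| Station | Capacity | Arrival rate | $q$ on arrivals | Exit probability | $q$ on exits |
|---|---|---|---|---|---|
| $a_u$ | $4K$ | $2K$ | $1/M$ | $3/(2M)$ | $M$ |
| $b_u$ | $4K$ | $(3K+\beta_u)/M$ | $M$ | $1$ | $1/M$ |
| $c_{uv}$ | $49\gamma$ | $30\gamma/M$ | $M$ | $17/(15M)$ | $M$ |

A job served at $a_u$ goes to $b_v$ with probability $g_{uv}^+/(2K)$ for each $v>u$. If it does neither this nor exits, it goes to $b_u$. A job that does not exit from $c_{uv}$ goes to $b_u$ or $b_v$ with equal probability. All internal links have $q_e=1$.

Thus $q^{J(t)}=M^{Y(t)}$, where $Y$ counts arrivals and departures with signs $\pm1$. The arrival streams are independent Poisson processes. In the steady state the departure streams are also independent Poisson processes [2]. Everything below comes from the dependence between these two families.

Call the pair $u$ *jammed* if every time in $[0,t]$ at which $b_u$ is empty is strictly earlier than every time at which $a_u$ is empty. The *pattern* of a trajectory is the vector $\sigma$ with $\sigma_u=1$ exactly for the jammed pairs.

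**Theorem 3.** *This network is stable and satisfies all the spectral conditions (5). There are explicit numbers $H_\sigma$, with $H_0=\Lambda_0(q)$ and*

$$
|H_\sigma-H_0-Q(\sigma)|\le24NK/M,\tag{15}
$$

*such that for every $\sigma\in\{0,1\}^N$,*

$$
\lim_{t\to\infty}\frac1t\ln\mathbb E\big[q^{J(t)};\ \text{pattern}=\sigma\big]=H_\sigma .\tag{16}
$$

*Consequently $\Lambda(q)=\max_\sigma H_\sigma$.*

*The same statements hold if the arrival rate at $b_u$ is replaced by any number in $(0,4K/M]$, provided its product with $q_{0b_u}$ remains $3K+\beta_u$.*

When trajectories are weighted by $q^J$, the pattern therefore has probability $\exp\big(t(H_\sigma-\Lambda)+o(t)\big)$. To exponential accuracy, this is a Gibbs law at inverse temperature $t$.

The mechanism is as follows. A source that drains a large initial queue loses about $K$ per unit time in the exponent. So does a sink that hoards its jobs. When both do so at once, the link between them returns about $2K$. Each pair thus has two competing states, and its two stations cannot profit separately. Links between different pairs provide the positive couplings. A buffer becomes congested when both of its sinks hoard, which provides a negative coupling.

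### B. Stability and the $2^N$ scenarios

The loads are $\rho_{a_u}=1/2$ and $\rho_{c_{uv}}=30/(49M)$, while $\nu_{b_u}\le2K+L+4K/M<4K$. So the network is stable. Solving for the coherent state gives

$$
\bar h_{b_u}=1/M,\qquad\bar h_{a_u}\le\tfrac32+\tfrac1M,\qquad\bar h_{c_{uv}}\le\tfrac{17}{15}+\tfrac1M,
$$

$$
h_{a_u}=2K/M,\qquad h_{c_{uv}}=30\gamma,\qquad h_{b_u}\le3K+30L+(2K+L)/M .
$$

All three conditions in (5) follow.

For each $\sigma$ we define a set $A$ and a vector $z^\sigma$, beginning with the sinks.

- If $\sigma_u=1$, put $a_u$ and $b_u$ in $A$, with $z^\sigma_{b_u}=1$ and $z^\sigma_{a_u}=2$.
- If $\sigma_u=0$, put $z^\sigma_{b_u}=1/M$ and $z^\sigma_{a_u}=(P_qz^\sigma)_{a_u}$. The latter lies in $[3/2,2)$.
- For a buffer $c$, let $X_c=30(P_qz^\sigma)_c$, which depends only on the values at the sinks. If $X_c<49$, put $z^\sigma_c=X_c/30$. Otherwise put $c$ in $A$ and $z^\sigma_c=7\sqrt{X_c}/30$. In both cases $1\le z_c^\sigma\le3<1/\rho_c$.

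Define $f$ by (6), taking $f_i^{\rm out}=\mu_i(P_qz^\sigma)_i/z^\sigma_i$ on $A$ and $f_i^{\rm out}=f_i^{\rm in}$ off $A$. We check that this is a scenario.

- A source in $A$ has outflow at least $3K$, inflow $4K/M$, and $z=1/\rho$.
- A sink in $A$ has inflow at least $3K-15L$, outflow $4K/M$, and $z=1$.
- A buffer in $A$ has inflow and outflow both equal to $7\gamma\sqrt{X_c}$.
- Outside $A$ we have $z^\sigma=P_qz^\sigma$. Sources and sinks there carry at most $6K/M<4K$, and buffers carry $\gamma X_c<49\gamma$.

Let $H_\sigma$ be the rate of this scenario. For $\sigma=0$ we have $A=\emptyset$ and $z^\sigma=\bar h$, so $H_0=\Lambda_0$. The event in Lemma 3 has pattern $\sigma$, because the pairs in $A$ never empty and the other pairs are empty at time $0$. This proves the lower bound in (16).

To evaluate $H_\sigma$, write $W=\sum_i(w_i-\lambda_i)$, where

$$
w_i=\lambda_iq_{0i}z_i+\mu_i\mathbf 1_{\{n_i>0\}}\Big(\frac{(P_qz)_i}{z_i}-1\Big).\tag{17}
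$$

Let $w_i^\sigma$ be the value of $w_i$ in the scenario. Substitution gives

$$
\Big|w^\sigma_{a_u}-\sigma_u\Big(K-\sum_{v>u}g_{uv}^+(1-\sigma_v)\Big)\Big|\le\frac{7K}M,\qquad\big|w^\sigma_{b_u}-\sigma_u(\beta_u-K)\big|\le\frac{4K}M .\tag{18}
$$

For a buffer, $w_c^\sigma=\gamma\Gamma(X_c)$. Here $\Gamma(X)=X$ for $X\le49$, and $\Gamma(X)=14\sqrt X-49$ for $X\ge49$. The function $\Gamma$ is 1-Lipschitz and maps $34,49,64$ to $34,49,63$. Also, $X_{c_{uv}}$ is within $34/M$ of $34+15(\sigma_u+\sigma_v)$. Therefore

$$
\big|w^\sigma_{c_{uv}}-\gamma\big(34+15\sigma_u+15\sigma_v-\sigma_u\sigma_v\big)\big|\le34\gamma/M .\tag{19}
$$

By the choice of $\beta_u$, the main terms in (18) and (19) add up to $Q(\sigma)+34\sum_{u<v}g_{uv}^-$. The errors add up to at most $12NK/M$. Subtracting the case $\sigma=0$ proves (15).

### C. No other trajectory does better

It remains to prove the upper bound in (16). A trajectory with pattern $\sigma$ may fill and empty its queues in any order. We assign it a switching tilt and apply Lemma 2 with $H=H_\sigma$.

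The buffers keep their values $z_c^\sigma$. For each pair, we divide $[0,t]$ into three intervals, some of which may be empty. Let $\tau_u$ be the supremum of the times at which $b_u$ is empty, or $0$ if there are none.

*If $\sigma_u=1$,* let $s_u$ be the first time at which $a_u$ is empty, or $t$ if there is none. Then $\tau_u\le s_u$, and we use:

| Interval | $(z_{a_u},z_{b_u})$ | Known to be nonempty |
|---|---|---|
| $(0,\tau_u)$ | $(2,\,1/M)$ | $a_u$ |
| $(\tau_u,s_u)$, *regular* | $(2,\,1)$ | $a_u$ and $b_u$ |
| $(s_u,t)$ | $(3,\,1)$ | $b_u$ |

*If $\sigma_u=0$,* then $a_u$ is empty at some time up to $\tau_u$. Let $s_u$ be the supremum of such times. We use:

| Interval | $(z_{a_u},z_{b_u})$ | Known to be nonempty |
|---|---|---|
| $(0,s_u)$, *regular* | $(z^\sigma_{a_u},\,1/M)$ | no information |
| $(s_u,\tau_u)$ | $(3,\,1/M)$ | $a_u$ |
| $(\tau_u,t)$ | $(3,\,1)$ | $b_u$ |

A source that never empties keeps the value 2, and a sink that never empties keeps the value 1. Properties 1 and 2 of Lemma 2 hold by construction.

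To check property 3, fix a time $s$ inside these intervals. Call a pair *irregular* if $s$ is not in its regular interval. We use $K/M\le L$ throughout.

**Each irregular pair loses nearly $K$.** Suppose first that $z_{b_u}=1/M$. Then $a_u$ is nonempty, $z_{a_u}\in\{2,3\}$, and $(P_qz)_{a_u}\le\frac32+\frac1M+\frac L{2K}$. By (17), $w_{a_u}\le-K+7L$ and $w_{b_u}\le4L$.

Suppose instead that $(z_{a_u},z_{b_u})=(3,1)$. Then $(P_qz)_{a_u}\le5/2<z_{a_u}$, so $w_{a_u}\le6L$ whether or not $a_u$ is empty. The sink is nonempty, so $w_{b_u}\le-K+19L$.

In both cases $w_{a_u}+w_{b_u}\le-K+25L$. On the other hand, direct substitution in (17) gives $w^\sigma_{a_u}+w^\sigma_{b_u}\ge-19L$. Hence

$$
w_{a_u}+w_{b_u}\le w^\sigma_{a_u}+w^\sigma_{b_u}-K+44L .\tag{20}
$$

**The other stations gain little.** Consider a buffer, or a station $i$ in a regular pair. It has $z_i=z_i^\sigma$. If the whole vector $z$ were $z^\sigma$, we would have $w_i\le w_i^\sigma$. Indeed, off $A$ the last term of (17) would vanish. Regular sources and sinks in $A$ are nonempty. For buffers in $A$ that term is nonnegative and is counted in full in $w_i^\sigma$.

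The actual vector $z$ affects $w_i$ only through the sinks of irregular pairs. Each such value differs from $z^\sigma_{b_u}$ by at most 1. Sources and buffers have $z_i\ge1$, so the resulting change in $w_i$ is at most $\mu_ip_{ib_u}$ for each irregular $u$. Summed over the stations $i$ outside the pair $u$, this is at most

$$
\sum_{v\ne u}\big(2g_{uv}^++\tfrac{49}2g_{uv}^-\big)\le25L .\tag{21}
$$

Combining (20) and (21) gives

$$
W(n(s),z(s))\le H_\sigma-(K-69L)\cdot\#\{\text{irregular pairs}\}\le H_\sigma .
$$

Lemma 2 now gives the upper bound in (16).

Finally, the arrival rates at the sinks entered the proof in only three ways: through the products $\lambda_{b_u}q_{0b_u}$, through the bound $\lambda_{b_u}\le4K/M$, and through a constant that cancels in $H_\sigma-H_0$. This proves the last assertion of Theorem 3. ∎

### D. Complexity and geometry of the phases

Define the upper-tail Cramér function of the signed boundary current by

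$$
I(y)=\liminf_{t\to\infty}-t^{-1}\ln\mathbb P(Y(t)\ge yt).
$$

**Corollary 4.** *Consider stable networks of $M/M/1$ queues in which each job visits at most two stations. Let $Y$ be a sum of arrival and departure counts with signs $\pm1$, let $q^J=M^Y$, and assume the spectral conditions (5). Let all parameters be rationals with polynomially bounded numerators and denominators.*

*(a) It is NP-hard to distinguish $\Lambda=\Lambda_0$ from $\Lambda\ge\Lambda_0+3/4$.*

*(b) Computing $I(y)$ to within $1/10$ is NP-hard under Turing reductions.*

*(c) There are fixed $M$ and $\epsilon>0$ for which approximating $\Lambda$ to relative error $\epsilon$ is NP-hard, even when all rates and routing probabilities come from a fixed finite set.*

*Proof.* (a) Deciding whether a graph on $N$ vertices has a clique of size $\kappa$, with $2\le\kappa\le N$, is NP-complete [17]. Take $\alpha_u=3-2\kappa$. Take $g_{uv}=4$ on edges and $g_{uv}=-4N^2$ on non-edges.

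If the support of $\sigma$ is a clique of size $l$, then $Q(\sigma)=l(2l-2\kappa+1)$. If the support is not a clique, then $Q(\sigma)\le-1$. So $\max Q\ge1$ when a $\kappa$-clique exists, and otherwise $Q(\sigma)\le-1$ for every $\sigma\ne0$.

Choose $L=5N^3$ and $M=100NK$. The error in (15) is then less than $1/4$. Theorem 3 gives $\Lambda\ge\Lambda_0+3/4$ in the first case, and $\Lambda=H_0=\Lambda_0$ exactly in the second.

(b) Use the same networks. Chernoff's bound gives $y\ln M-I(y)\le\Lambda$ for every $y$. Let $y_*$ be the value of $Y/t$ for the flow of an optimal scenario. Then $|y_*|=O(NK)$, and Lemma 3 gives $I(y)\le y_*\ln M-\Lambda$ for all $y<y_*$.

Hence the maximum of $y\ln M-I(y)$ over a grid of mesh $1/(10M)$ and length $O(NK)$ is within $1/10$ of $\Lambda$. Since $\Lambda_0$ is computable by linear algebra, polynomially many approximate values of $I$ decide the problem in (a).

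(c) For some constant $c>0$, it is NP-hard to approximate the maximum cut of an $N$-vertex cubic graph to within $cN$ [18]. Take

$$
Q(\sigma)=\sum_{\text{edges }uv}(\sigma_u+\sigma_v-2\sigma_u\sigma_v),
$$

so that $L=9$ and $K=900$. Fix $M$ so large that the error in (15) is below $cN/2$. Then $\Lambda-\Lambda_0$ is within $cN/2$ of the maximum cut. Since $|\Lambda|=O(N)$, a sufficiently small fixed relative error in $\Lambda$ determines the cut to within $cN$. ∎

The spectral conditions thus do not guarantee the coherent-state formula in the steady state. Two stations already give a counterexample: take $N=1$, $\alpha_1=1$ and $M$ large. By Lemma 1, every fixed initial state of that network gives the rate $\Lambda_0$. The steady state gives a strictly larger rate. The usual test examines the initial and final queues separately, and so misses trajectories that use both.

**Corollary 5.** *For every $N$ there is a stable two-layer network with $2N+\binom N2$ single-server stations, and a line segment of counting parameters, with the following properties. Along the segment, $N$ of the parameters increase and the others stay fixed. The segment starts in the phase $\Lambda=\Lambda_0$. The derivative of $\Lambda$ jumps at exactly $2^N-1$ points. The dominant pattern runs through all of $\{0,1\}^N$ in binary counting order.*

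*Proof.* Put $B(\sigma)=\sum_u2^{u-1}\sigma_u$ and $Q_\theta=2\theta B-B^2$, for $0\le\theta\le2^N-1$. Thus $\alpha_u=2^u\theta-4^{u-1}$ and $g_{uv}=-2^{u+v-1}$. Choose one $L$ valid for all these $\theta$, and take $M=100NK$.

Fix the arrival rates at the sinks to be $3K/M$, as Theorem 3 allows. The network no longer depends on $\theta$, and each $q_{0b_u}$ is an increasing affine function of $\theta$. The vectors $z^\sigma$ do not depend on $\theta$, so each $H_\sigma$ is affine in $\theta$.

At an integer $\theta$, the function $Q_\theta=\theta^2-(\theta-B)^2$ is maximized only at $B=\theta$, with a margin of at least 1. By (15), the same $\sigma$ is the unique maximizer of $H_\sigma$. Therefore $\max_\sigma H_\sigma$ has exactly $2^N$ affine pieces, in the stated order. ∎

At the middle transition, the number of jammed pairs falls from $N-1$ to 1. For signed currents, congestion therefore need not spread in the monotone cascade conjectured in [3].

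## V. CONCLUSIONS AND OPEN DIRECTIONS

The signs of a deviation decide how hard the current problem is for a stationary Jackson network. Lower tails are independent of the servers. Upper tails follow from one convex program and show continuous congestion transitions. Signed deviations can encode any Ising model, although the steady state is a product measure and the arrivals and departures are separately Poisson. Unless P = NP, no efficient procedure computes them on all networks.

Several questions remain.

- We have not evaluated $\Lambda$ for every network and every signed $q$, nor placed that problem in NP. A polynomial bound on the number of busy periods in an optimal trajectory would be a step in this direction.
- Our hard instances observe many boundary links. The complexity for one net bond current, for the entropy production, or for a one-dimensional chain is not settled here.
- Our estimates in the congested regimes are on the exponential scale. The prefactors, and the queue sizes at congested stations with balanced flow, require a finer analysis.

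## References

[1] J. R. Jackson, Jobshop-like queueing systems, *Management Sci.* **10**, 131 (1963).

[2] F. P. Kelly, *Reversibility and Stochastic Networks* (Wiley, 1979).

[3] V. Y. Chernyak, M. Chertkov, D. A. Goldberg and K. Turitsyn, Non-equilibrium statistical physics of currents in queuing networks, arXiv:1001.5454 (2010).

[4] R. J. Harris, A. Rákos and G. M. Schütz, Current fluctuations in the zero-range process with open boundaries, *J. Stat. Mech.* P08003 (2005).

[5] R. J. Harris, A. Rákos and G. M. Schütz, Breakdown of Gallavotti–Cohen symmetry for stochastic dynamics, *Europhys. Lett.* **75**, 227 (2006).

[6] A. Rákos and R. J. Harris, On the range of validity of the fluctuation theorem for stochastic Markovian dynamics, *J. Stat. Mech.* P05005 (2008).

[7] D. Gabrielli and R. J. Harris, Current fluctuations for the boundary-driven zero-range process on graphs: microscopic versus macroscopic approach and a theory of non-reversible resistor-like networks, arXiv:2409.01337 (2024).

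[8] R. Atar and P. Dupuis, Large deviations and queueing networks: methods for rate function identification, *Stochastic Process. Appl.* **84**, 255 (1999).

[9] I. Ignatiouk-Robert, Large deviations of Jackson networks, *Ann. Appl. Probab.* **10**, 962 (2000).

[10] A. A. Puhalskii, The action functional for the Jackson network, *Markov Process. Related Fields* **13**, 99 (2007).

[11] K. Majewski and K. Ramanan, How large queue lengths build up in a Jackson network, preprint (2008).

[12] A. A. Puhalskii, The geometry of big queues, *Problemy Peredachi Informatsii* **55**(2), 82 (2019).

[13] A. A. Puhalskii, Large deviations, optimal trajectories and conservation of momenta in generalised Jackson networks, arXiv:2611.12283 (2026).

[14] D. Gamarnik, Computing stationary probability distributions and large deviation rates for constrained random walks. The undecidability results, arXiv:math/0204268 (2002).

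[15] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization* (Springer, 1988).

[16] M. Sion, On general minimax theorems, *Pacific J. Math.* **8**, 171 (1958).

[17] R. M. Karp, Reducibility among combinatorial problems, in *Complexity of Computer Computations* (Plenum, 1972), p. 85.

[18] P. Berman and M. Karpinski, On some tighter inapproximability results, *Proc. ICALP*, Lecture Notes in Computer Science **1644**, 200 (1999).
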